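\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HX}{\mathcal H_{\X}}
\newcommand{\HY}{\mathcal H_{\Y}}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bH}{\boldsymbol{H}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of asymptotic normality for a weighted
Hilbert-Schmidt independence criterion estimator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Manfoumbi Djonguet, Mbina Mbina and Nkiet showed
that a weighted estimator of the Hilbert-Schmidt Independence Criterion is
asymptotically normal, whether or not the variables are independent. We give a
short proof of their theorem by writing the estimator as a fixed polynomial
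evaluated at one average of independent vectors. A single variance computation
then controls the whole remainder, and no limit theorem in infinite dimension
is needed. The proof also shows that the estimator is within $O(1/n)$ of its
linear approximation in $L^1$.

\bigskip

\noindent\textbf{AMS subject classifications:} 62E20, 46E22.

\noindent\textbf{Key words:} Asymptotic normality; Delta method;
Hilbert-Schmidt independence criterion; Weighted estimator; Functional data.

\section{Introduction}

\noindent When observations are curves, a basic question is whether two of the
recorded variables are independent, and several tests address it (e.g.,
G\'orecki et al. (2020), Lai et al. (2021)). The Hilbert-Schmidt Independence
Criterion (HSIC) of Gretton et al. (2005) suits such data, since it only
requires a kernel on each sample space. Its usual estimator is, however,
degenerate under independence, with a limit law that involves infinitely many
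unknown eigenvalues (see Zhang et al. (2018)). Ahmad (1993) removed a
degeneracy of this kind by inserting deterministic weights into the statistic,
a device carried over to maximum mean discrepancies by Makigusa and Naito
(2020) and Balogoun et al. (2021). Manfoumbi Djonguet et al. (2022) applied it
to HSIC and obtained a normal limit under both hypotheses. Their proof splits
the estimation error into four terms. Three are shown to be negligible one
after the other, by means of the central limit theorem in Hilbert spaces, the
law of large numbers and a lemma on weighted averages. For the fourth,
Lindeberg's condition is obtained by reference to Makigusa and Naito (2020).
The only other proof known to us is that of Manfoumbi Djonguet and Nkiet
(2022), which treats $d$ variables by the same scheme and with the same lemma.
In this paper we show that the splitting, that lemma and the limit theorems in
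Hilbert spaces can all be dispensed with. We regard the weighted empirical mean
as a coordinate of its own, and never compare it with the unweighted one. The
estimator then becomes the value, at one average of bounded independent
vectors, of a polynomial which depends neither on the sample size nor on the
weights, and it suffices to take the linear part of this polynomial. That last
step is the classical delta method (Cram\'er (1946), von Mises (1947)).
Manfoumbi Djonguet and Nkiet (2022, Lemma 1) already used a product space to
linearize the tensor product of the marginal means, and the limit laws of the
unweighted estimator can be derived from a central limit theorem in Hilbert
space (e.g., Diz-Castro et al. (2026)). What we add is the representation of
the whole weighted statistic, and the elementary proof that follows from it.
Section 2 fixes the notation, Section 3 states the theorem, and Section 4
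proves it.

\section{HSIC and independence}

\noindent Consider a random pair $(X,Y)$ in a product $\X\times\Y$ of metric
spaces. Let $\HX$ and $\HY$ be real reproducing kernel Hilbert spaces on $\X$
and $\Y$, with kernels $K$ and $L$ (see Berlinet and Thomas-Agnan (2004)). We
keep the assumptions of Manfoumbi Djonguet et al. (2022), with their numbering.
The first two are:

\bigskip

\noindent $(\mathscr{A}_1):$ $\Vert K\Vert_\infty=\sup_{\X^2}K$ and
$\Vert L\Vert_\infty=\sup_{\Y^2}L$ are finite.

\medskip

\noindent $(\mathscr{A}_2):$ $\X$ and $\Y$ are compact, and the kernels are
universal: they are continuous, and $\HX$ and $\HY$ are uniformly dense in the
corresponding spaces of continuous functions.

\bigskip

\noindent Let $\mathcal S$ be the Hilbert space of Hilbert-Schmidt operators
from $\HY$ to $\HX$. For $f\in\HX$ and $g\in\HY$, it contains the operator
$g\otimes f=\langle g,\cdot\rangle_{\HY}f$, and
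\begin{equation}\label{tensor}
\langle g\otimes f,g'\otimes f'\rangle_{\HS}
=\langle f,f'\rangle_{\HX}\langle g,g'\rangle_{\HY}.
\end{equation}
Since $\langle K(x,\cdot),K(x',\cdot)\rangle_{\HX}=K(x,x')$, the map
$x\mapsto K(x,\cdot)$ is bounded and continuous. Its range is separable and
spans a dense subspace of $\HX$, and the same holds for $L$. Hence $\HX$, $\HY$
and $\mathcal S$ are separable, and we may define
\[
m_X=\E\,K(X,\cdot),\quad m_Y=\E\,L(Y,\cdot),\quad
\mu=\E\big(L(Y,\cdot)\otimes K(X,\cdot)\big)
\]
and $\nu=m_Y\otimes m_X$. The HSIC of $X$ and $Y$ is
\[
\bH=\Vert\mu-\nu\Vert_{\HS}^2 .
\]
Under the hypothesis $\mathscr H_0$ that $X$ and $Y$ are independent, we have
$\mu=\nu$ and $\bH=0$.

\section{The weighted estimator and its asymptotic normality}

\noindent The estimator involves positive deterministic weights
$w_{i,n}(\gamma)$, $1\le i\le n$, indexed by $\gamma\in\,]0,1]$ and subject to
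three conditions:

\bigskip

\noindent $(\mathscr{A}_3):$ For some $\tau>0$ and all large $n$,
$\big|n^{-1}\sum_{i=1}^n w_{i,n}(\gamma)-1\big|\le\tau/n$.

\medskip

\noindent $(\mathscr{A}_4):$ All the weights are smaller than a constant $C$.

\medskip

\noindent $(\mathscr{A}_5):$ For each $\gamma$,
$n^{-1}\sum_{i=1}^n w_{i,n}^2(\gamma)$ tends to a limit $w^2(\gamma)>1$.

\bigskip

\noindent They are met by the weights $1+(-1)^i\gamma$ of Ahmad (1993). Given
independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, write
$k_{ij}=K(X_i,X_j)$, $\ell_{ij}=L(Y_i,Y_j)$ and
\begin{equation}\label{stat}
\widehat{\bH}_{n,\gamma}=\frac{1}{n^2}\sum_{i,j=1}^{n}k_{ij}\ell_{ij}
+\frac{1}{n^4}\sum_{i,j,q,r=1}^{n}k_{ij}\ell_{qr}
-\frac{2}{n^3}\sum_{i,j,q=1}^{n}w_{i,n}(\gamma)\,k_{ij}\ell_{iq}.
\end{equation}
The limiting variance is expressed through the functions
\begin{align*}
\mathcal U(x,y)&=\big\langle L(y,\cdot)\otimes K(x,\cdot)-\mu,\mu\big\rangle_{\HS}\\
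&\quad+\big\langle L(y,\cdot)\otimes m_X+m_Y\otimes K(x,\cdot)-2\nu,
\nu-\mu\big\rangle_{\HS},\\
\mathcal V(x,y)&=\big\langle L(y,\cdot)\otimes K(x,\cdot)-\mu,\nu\big\rangle_{\HS},
\end{align*}
whose values at $(X_i,Y_i)$ we denote by $\mathcal U_i$ and $\mathcal V_i$. The
first assertion below is Theorem 1 of Manfoumbi Djonguet et al. (2022), and the
second is a by-product of our proof.

\begin{thm}\label{main}
Under $(\mathscr{A}_1)$--$(\mathscr{A}_5)$, the sequence
$\sqrt n\,(\widehat{\bH}_{n,\gamma}-\bH)$ converges in distribution to
$\mathcal N(0,\sigma_\gamma^2)$, with
\[
\sigma_\gamma^2=4\,Var(\mathcal U_1)+4w^2(\gamma)\,Var(\mathcal V_1)
-8\,Cov(\mathcal U_1,\mathcal V_1).
\]
Moreover,
\[
\E\,\Big|\widehat{\bH}_{n,\gamma}-\bH-\frac2n\sum_{i=1}^n
\big(\mathcal U_i-w_{i,n}(\gamma)\mathcal V_i\big)\Big|=O(1/n).
\]
\end{thm}

\noindent Since $\mu=\nu$ implies $\mathcal U=\mathcal V$, the null
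distribution used by these authors for testing follows at once.

\begin{corl}
If $\mathscr H_0$ holds in addition, then $\sqrt n\,\widehat{\bH}_{n,\gamma}$
converges in distribution to
$\mathcal N\big(0,\,4(w^2(\gamma)-1)Var(\mathcal V_1)\big)$.
\end{corl}

\noindent Here $\mathcal N(0,0)$ is the point mass at $0$; our proof covers
this case together with the others. Assumption $(\mathscr A_2)$ serves only for
the continuity and separability noted in Section 2. The theorem therefore holds
for all bounded continuous kernels on separable metric spaces, such as Gaussian
kernels on $L^2([0,1])$.

\section{Proofs}

\subsection{A lemma on polynomials of an average}

\noindent By a \emph{polynomial} on a real Hilbert space $\mathcal E$ we mean a
finite sum $F$ of maps $z\mapsto A(z,\dots,z)$, where each $A$ is a bounded
multilinear form. Its \emph{linear part at} $\theta$ is the bounded linear form
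$h\mapsto\Lambda(h)$ obtained by expanding $F(\theta+h)$ and keeping the terms
in which $h$ occurs exactly once. The following is an elementary form of the
delta method.

\begin{lem}\label{delta}
Let $F$ be a polynomial on a separable Hilbert space $\mathcal E$, with linear
part $\Lambda$ at $\theta$. For each $n$, let $Z_{1,n},\dots,Z_{n,n}$ be
independent random vectors in $\mathcal E$, with norms at most a fixed constant
$M$ and with average $\overline Z_n$. Put
$\xi_{i,n}=\Lambda(Z_{i,n}-\E Z_{i,n})$, and suppose that
\[
\Vert\E\overline Z_n-\theta\Vert=O(1/n)\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\E\,\xi_{i,n}^2\longrightarrow\sigma^2 .
\]
Then $R_n=F(\overline Z_n)-F(\theta)-n^{-1}\sum_{i=1}^n\xi_{i,n}$ satisfies
$\E|R_n|=O(1/n)$, and $\sqrt n\,\big(F(\overline Z_n)-F(\theta)\big)$ converges
in distribution to $\mathcal N(0,\sigma^2)$.
\end{lem}

\noindent\textit{Proof.} Every term of $F(\theta+h)-F(\theta)-\Lambda(h)$
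contains $h$ at least twice. So there is a constant $c$ such that this
difference has modulus at most $c\Vert h\Vert^2$ whenever
$\Vert h\Vert\le M+\Vert\theta\Vert$. Take $h=\overline Z_n-\theta$, for which
$\Lambda(h)=n^{-1}\sum_i\xi_{i,n}+\Lambda(\E\overline Z_n-\theta)$. This gives
\[
|R_n|\le c\,\Vert\overline Z_n-\theta\Vert^2
+\Vert\Lambda\Vert\,\Vert\E\overline Z_n-\theta\Vert .
\]
The inner product of two independent centered vectors has mean zero, so
\[
\E\Vert\overline Z_n-\theta\Vert^2
=\frac1{n^2}\sum_{i=1}^n\E\Vert Z_{i,n}-\E Z_{i,n}\Vert^2
+\Vert\E\overline Z_n-\theta\Vert^2=O(1/n).
\]
Hence $\E|R_n|=O(1/n)$, and $\sqrt n\,R_n\to0$ in probability.

By Slutsky's theorem, it remains to see that $n^{-1/2}\sum_i\xi_{i,n}$
converges in distribution to $\mathcal N(0,\sigma^2)$. This is the central
limit theorem for independent, centered, uniformly bounded real variables,
whose textbook proof we recall. Fix $t\in\mathbb R$. As
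$|\xi_{j,n}|\le2M\Vert\Lambda\Vert$, Taylor's formula shows that both
\[
a_j=\E\exp\big(\mathrm{i}t\,\xi_{j,n}/\sqrt n\big)\qquad\text{and}\qquad
b_j=\exp\big(-t^2\,\E\,\xi_{j,n}^2/(2n)\big)
\]
equal $1-t^2\,\E\,\xi_{j,n}^2/(2n)+O(n^{-3/2})$, uniformly in $j$. They have
modulus at most $1$, so
$|\prod_j a_j-\prod_j b_j|\le\sum_j|a_j-b_j|\to0$. Since
$\prod_j b_j\to e^{-t^2\sigma^2/2}$, L\'evy's continuity theorem concludes the
proof. \hfill$\square$

\subsection{Proof of Theorem 1}

\noindent On the Hilbert space
$\mathcal E=\HX\times\HY\times\mathcal S\times\mathcal S$, consider the
polynomial
\[
F(f,g,S,T)=\Vert S\Vert_{\HS}^2+\Vert g\otimes f\Vert_{\HS}^2
-2\langle T,g\otimes f\rangle_{\HS}.
\]
Write $w_i=w_{i,n}(\gamma)$ and $\Psi_i=L(Y_i,\cdot)\otimes K(X_i,\cdot)$, and
put
\[
Z_{i,n}=\big(K(X_i,\cdot),\,L(Y_i,\cdot),\,\Psi_i,\,w_i\Psi_i\big),
\qquad\theta=(m_X,m_Y,\mu,\mu).
\]
By (\ref{tensor}) and the reproducing property, the three terms of
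$F(\overline Z_n)$ are the three terms of (\ref{stat}), in the same order. Thus
\[
\widehat{\bH}_{n,\gamma}=F(\overline Z_n)\qquad\text{and}\qquad\bH=F(\theta).
\]
The vectors $Z_{1,n},\dots,Z_{n,n}$ are independent, and they are uniformly
bounded by $(\mathscr A_1)$ and $(\mathscr A_4)$. Since
$\E Z_{i,n}=(m_X,m_Y,\mu,w_i\mu)$, assumption $(\mathscr A_3)$ gives
$\Vert\E\overline Z_n-\theta\Vert=O(1/n)$.

From $(m_Y+g)\otimes(m_X+f)=\nu+(g\otimes m_X+m_Y\otimes f)+g\otimes f$ we read
off the linear part of $F$ at $\theta$:
\[
\Lambda(f,g,S,T)=2\langle S,\mu\rangle_{\HS}
+2\langle g\otimes m_X+m_Y\otimes f,\nu-\mu\rangle_{\HS}
-2\langle T,\nu\rangle_{\HS}.
\]
At $Z_{i,n}-\E Z_{i,n}$, the first two terms add up to $2\,\mathcal U_i$ and
the last is $-2w_i\mathcal V_i$. So
$\xi_{i,n}=2(\mathcal U_i-w_i\mathcal V_i)$ and, these variables being
centered,
\[
\frac1n\sum_{i=1}^n\E\,\xi_{i,n}^2=\frac4n\sum_{i=1}^n
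\Big(Var(\mathcal U_1)+w_i^2\,Var(\mathcal V_1)
-2w_i\,Cov(\mathcal U_1,\mathcal V_1)\Big).
\]
This tends to $\sigma_\gamma^2$ by $(\mathscr A_3)$ and $(\mathscr A_5)$.
Lemma \ref{delta} now gives both assertions. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ahmad} Ahmad, I.A., 1993. Modification of some goodness-of-fit
statistics to yield asymptotically normal null distributions. Biometrika 80,
466--472.

\bibitem{balogoun} Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C., 2021.
Asymptotic normality of a generalized maximum mean discrepancy estimator.
Statist. Probab. Lett. 169, 108961.

\bibitem{berlinet} Berlinet, A., Thomas-Agnan, C., 2004. Reproducing Kernel
Hilbert Spaces in Probability and Statistics. Kluwer.

\bibitem{cramer} Cram\'er, H., 1946. Mathematical Methods of Statistics.
Princeton University Press.

\bibitem{diz} Diz-Castro, D., Febrero-Bande, M., Gonz\'alez-Manteiga, W., 2026.
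Kernel-based independence and mean independence tests for weakly dependent
data. arXiv:2604.28104.

\bibitem{gorecki} G\'orecki, T., Krzy\'sko, M., Wo{\l}y\'nski, W., 2020.
Independence test and canonical correlation analysis based on the alignment
between kernel matrices for multivariate functional data. Artif. Intell. Rev.
53, 475--499.

\bibitem{gretton} Gretton, A., Bousquet, O., Smola, A., Sch\"olkopf, B., 2005.
Measuring statistical dependence with Hilbert-Schmidt norms. In: Algorithmic
Learning Theory, Springer, pp. 63--77.

\bibitem{lai} Lai, T., Zhang, Z., Wang, Y., Kong, L., 2021. Testing
independence of functional variables by angle covariance. J. Multivar. Anal.
182, 104711.

\bibitem{makigusa} Makigusa, N., Naito, K., 2020. Asymptotic normality of a
consistent estimator of maximum mean discrepancy in Hilbert space. Statist.
Probab. Lett. 156, 108596.

\bibitem{mmn} Manfoumbi Djonguet, T.K., Mbina Mbina, A., Nkiet, G.M., 2022.
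Testing independence of functional variables by an Hilbert-Schmidt independence
criterion estimator. arXiv:2206.11607.

\bibitem{mn} Manfoumbi Djonguet, T.K., Nkiet, G.M., 2022. Kernel-based method
for joint independence of functional variables. arXiv:2208.06940.

\bibitem{mises} von Mises, R., 1947. On the asymptotic distribution of
differentiable statistical functions. Ann. Math. Statist. 18, 309--348.

\bibitem{zhang} Zhang, Q., Filippi, S., Gretton, A., Sejdinovic, D., 2018.
Large-scale kernel methods for independence testing. Stat. Comput. 28,
113--130.

\end{thebibliography}

\end{document}
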